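\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}
\def\RR{{\mathbb{R}}}
\def\bigO{\mathcal{O}}
\def\Sn{\mathfrak{S}_n}
\def\id{\mathrm{id}}

\title[A crumb should not matter]{A crumb should not matter!\\
Stable symmetric proportional algorithms with connected pieces stop at three players.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cake cutting algorithm is \emph{symmetric} when the values received by the players do not depend on their order. We ask whether it can also be \emph{stable}, meaning that these values depend continuously on the players' measures. Our algorithms are deterministic, use finitely many Robertson-Webb queries and divide the whole cake.

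We first prove that for $n\geq 4$ players no stable algorithm gives each player one interval, guarantees each a fixed positive value, and gives equal values to players with equal measures. For measures that are positive on every interval this threshold is exact: a stable, symmetric and proportional algorithm with connected pieces exists if and only if $n\leq 3$.

We then allow disconnected pieces. For the same measures and every $n$, we give a stable, symmetric and proportional algorithm using $\bigO(n2^n)$ queries. We also prove that a stable, symmetric and envy-free algorithm exists, with no bound on its number of queries.
\end{abstract}

\maketitle

\section*{Introduction}

Since Steinhaus \cite{Steinhaus}, the division of a heterogeneous good has been modelled by a cake $X=[0,1]$ and $n$ players with non-atomic probability measures $\mu_1,\ldots,\mu_n$. We assume that the players are \emph{hungry}: each interval of positive length has positive measure. A \emph{division} is a partition $X=X_1\sqcup\cdots\sqcup X_n$ into finite unions of intervals, where player $i$ receives $X_i$ and endpoints are ignored. Its \emph{matrix} is $(\mu_i(X_j))_{i,j}$, and its \emph{value vector} is the diagonal of this matrix. It is \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for all $i$, \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$, and \emph{connected} if each $X_i$ is an interval.

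We work in the Robertson-Webb model \cite{RW,WS}, where a mediator has two queries:
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$;
\item $cut_i(x,a)$ returns the point $y$ with $\mu_i([x,y])=a$, if there is one.
\end{enumerate}
An \emph{algorithm} is a deterministic strategy for the mediator which, on every input, stops after finitely many queries and returns a division of the whole cake. The number of queries need not be bounded in terms of $n$. Computation between queries is unrestricted, and the final cuts need not come from queries.

Write $v(\mu)$ for the value vector that an algorithm produces on the list $\mu=[\mu_1,\ldots,\mu_n]$. For $\sigma\in\Sn$ put $\mu^\sigma=[\mu_{\sigma(1)},\ldots,\mu_{\sigma(n)}]$, and use the same notation for vectors. The algorithm, or the map $v$, is \emph{symmetric} if $v(\mu^\sigma)=v(\mu)^\sigma$. It is \emph{aristotelian} if $\mu_i=\mu_j$ implies $v_i(\mu)=v_j(\mu)$. Symmetric algorithms are aristotelian.

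Symmetry was introduced by Manabe and Okamoto \cite{MO} under the name meta-envy-freeness. Ch\`eze \cite{Cheze} proved that symmetric envy-free algorithms exist for all $n$. His construction starts from any deterministic envy-free algorithm, for instance those of \cite{BT,AM} or the recent polynomial one of \cite{Aziz}. He also gave a symmetric proportional algorithm, \texttt{SymProp}, with $\bigO(n^3)$ queries. Aigner-Horev and Segal-Halevi \cite{AS} then obtained polynomial running time.

The algorithms of \cite{Cheze} replace the order of the players by a lexicographic order on cut points. The advantage of a role can survive this, and a crumb may decide who gets it. Here is an example. Three players cut the cake into thirds at
$$(1/5+\delta,\ 2/5),\qquad (1/5,\ 3/5),\qquad (7/10,\ 4/5)$$
respectively, and each has a constant density on each of her thirds. For small $\delta<0$, \texttt{SymProp} uses the partition of player 1, who receives exactly $1/3$. For small $\delta>0$ it uses the partition of player 2, and player 1 receives $[1/5,3/5]$, which is worth more than $4/9$ to her. To exclude such jumps we make the following definition.

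\begin{Def}
Let $\Omega$ be the set of lists of $n$ hungry measures, with the distance
$$d(\mu,\nu)=\max_{i}\max_{x}\big|\mu_i([0,x])-\nu_i([0,x])\big|.$$
An algorithm is \emph{stable} if $v:\Omega\to\RR^n$ is continuous.
\end{Def}

Like symmetry, stability concerns only the values, and the pieces may jump. Requiring continuity together with symmetry is classical in social choice \cite{Chi}, but we know of no study of this requirement in the Robertson-Webb model. Our main result is a limit on what it allows.

\begin{Thm}\label{thm:no}
Let $n\geq4$ and $c>0$. No stable aristotelian algorithm always returns a connected division in which each player receives value at least $c$. This remains true if the inputs are restricted to measures with positive continuous densities, and $v$ is only required to be continuous for uniform convergence of the densities.
\end{Thm}

The closest earlier results say that no finite algorithm always finds a connected envy-free division for $n\geq3$ \cite{Stromquist}, or a division in which all players receive the same value \cite{CP,PW}. Those results demand a strong property of every output. In Theorem~\ref{thm:no}, a single output on pairwise distinct measures only has to be connected and give everyone $c$. The obstruction comes from the relation between different inputs: continuity dictates the order of the pieces, and it can dictate an order in which equal players cannot be treated equally.

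The number four is optimal.

\begin{Thm}\label{thm:three}
For $n$ hungry players, a stable, symmetric and proportional algorithm with connected pieces exists if and only if $n\leq3$.
\end{Thm}

Connectedness cannot be removed either. Without it, both existence theorems of \cite{Cheze} can be made stable, at a cost in queries.

\begin{Thm}\label{thm:prop}
For any number $n$ of hungry players, there is a stable, symmetric and proportional algorithm using $\bigO(n2^n)$ queries.
\end{Thm}

\begin{Thm}\label{thm:ef}
For any number of hungry players, there is a stable, symmetric and envy-free algorithm.
\end{Thm}

The proof of Theorem~\ref{thm:ef} is not effective, and it gives no bound on the number of queries.

\subsection*{Structure of the paper}
Section~\ref{sec:conn} treats connected pieces and proves Theorems~\ref{thm:no} and~\ref{thm:three}. Section~\ref{sec:prop} proves Theorem~\ref{thm:prop}. Its algorithm is a subroutine in Section~\ref{sec:ef}, which proves Theorem~\ref{thm:ef}. Section~\ref{sec:concl} lists some questions.

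Throughout, $\|\cdot\|$ is the supremum norm and $F_i(x)=\mu_i([0,x])$. We set $F_i(x)=x$ outside $[0,1]$, so that tentative cuts are always defined. Both $F_i(x)$ and $F_i^{-1}(x)$ are continuous in $(\mu,x)$, and each costs at most one query.

\section{Stable algorithms with connected pieces}\label{sec:conn}

A connected division is described by cuts $0=x_0\leq\cdots\leq x_n=1$ and an \emph{order} $\sigma\in\Sn$: player $\sigma(k)$ receives $[x_{k-1},x_k]$. We put $I_k=[(k-1)/n,k/n]$.

\subsection{Stability dictates the order of the pieces}

Let $\mathcal C$ be the set of lists with positive continuous densities $f_1,\ldots,f_n$, with the topology of uniform convergence of densities. In this subsection and the next we suppose that an algorithm on $\mathcal C$ has all the properties in Theorem~\ref{thm:no}.

Let $O(\mu)$ be the set of orders of all connected divisions whose value vector is $v(\mu)$. It contains the order used by the algorithm. Since $c>0$, all pieces of these divisions have positive length.

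\begin{Lem}\label{lem:transport}
Let $\Sigma\subset\Sn$ and let $\Gamma\subset\mathcal C$ be connected. Suppose that for no $\mu\in\Gamma$ does $O(\mu)$ meet both $\Sigma$ and its complement. If $O(\mu)$ meets $\Sigma$ for one $\mu\in\Gamma$, then $O(\mu)\subset\Sigma$ for all $\mu\in\Gamma$.
\end{Lem}

\begin{proof}
For each $\sigma$ the set $\{\mu:\sigma\in O(\mu)\}$ is closed, because $v$ is continuous and the vectors of cuts form a compact set. So the lists where $O(\mu)$ meets $\Sigma$, and those where it meets the complement, form two disjoint closed subsets of $\Gamma$ which cover $\Gamma$.
\end{proof}

We call $\mu\in\mathcal C$ \emph{sorted} if $f_j/f_i$ is strictly increasing whenever $i<j$. Barman and Rathi \cite{BR} showed that under monotone likelihood ratios efficient divisions follow the order of the players. We include the exchange argument for this fact, and deduce that a stable algorithm must follow that order too.

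\begin{Lem}\label{lem:sorted}
If $\mu$ is sorted, then $O(\mu)=\{\id\}$.
\end{Lem}

\begin{proof}
Take a division with value vector $v(\mu)$ and order $\tau\neq\id$. There are players $i<j$ such that $j$ holds an interval $[a,y]$ and $i$ holds the next one, $[y,b]$. Choose $z\in(a,b)$ with $\mu_i([a,z])=\mu_i([y,b])$. Then $\mu_i([z,b])=\mu_i([a,y])$. The $\mu_i$-average of $f_j/f_i$ on $[z,b]$ exceeds its average on $[a,b]$, which exceeds its average on $[a,y]$. Hence $\mu_j([z,b])>\mu_j([a,y])$. Giving $[a,z]$ to $i$ and $[z,b]$ to $j$ removes one inversion. By repetition we reach a division of order $\id$ in which nobody has lost and somebody has gained.

On the other hand, a division of order $\id$ cannot be improved in this way by another one of order $\id$. Indeed, if nobody loses when the cuts $x_k$ become $x_k'$, then $x'_k\geq x_k$ by induction from the left, and $x'_k\leq x_k$ by induction from the right. Thus $O(\mu)$ cannot contain both $\id$ and another order.

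The sorted lists form a connected set, since two of them, $(f_i)$ and $(g_i)$, are joined by the normalizations of $(f_i^{1-s}g_i^s)$, $0\leq s\leq 1$. Now take $f_i$ proportional to $\exp(-R(x-m_i)^2)$, where $m_i$ is the midpoint of $I_i$. This list is sorted, and $\mu_i(I_i)>1-c$ for large $R$. The piece of each player $i$ then overlaps $I_i$ in an interval of positive length, so the order is $\id$. Lemma~\ref{lem:transport} with $\Sigma=\{\id\}$ concludes the proof.
\end{proof}

We now carry this conclusion to lists with only two different measures. Put
$$h(x)=\sin(n\pi x)-\int_0^1\sin(n\pi u)\,du,$$
so that $\|h\|\leq2$. Let $h_i=h$ for odd $i$ and $h_i=0$ for even $i$. For $0<\gamma<1/3$, set $\delta=\gamma/(4n)$ and
$$\mathcal B_\gamma=\{\mu\in\mathcal C:\ \|f_i-1-\gamma h_i\|\leq\delta\text{ for all }i\}.$$
An order $\sigma$ is \emph{alternating} if $\sigma(k)\equiv k\pmod 2$ for all $k$.

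\begin{Prop}\label{prop:alt}
If $\gamma$ is small enough, then for every $\mu\in\mathcal B_\gamma$ all orders in $O(\mu)$ are alternating.
\end{Prop}

\begin{proof}
When all densities equal $1$, every player receives $1/n$, since the algorithm is aristotelian and divides the whole cake. By stability there is $\omega(\gamma)$, tending to $0$ with $\gamma$, with the following property. If $\|f_i-1\|\leq3\gamma$ for all $i$, then every connected division with value vector $v(\mu)$ satisfies $|x_k-k/n|\leq\omega(\gamma)$. All lists in this proof satisfy $\|f_i-1\|\leq 3\gamma$.

Put $W_\sigma(\mu)=\sum_k\mu_{\sigma(k)}(I_k)$. The sum of the values in a division of order $\sigma$ is
$$1+\sum_{k=1}^{n-1}\big(F_{\sigma(k)}-F_{\sigma(k+1)}\big)(x_k).$$
Each difference is $6\gamma$-Lipschitz, and for $x_k=k/n$ the expression equals $W_\sigma(\mu)$. Hence $|\sum_iv_i(\mu)-W_\sigma(\mu)|\leq6n\gamma\omega(\gamma)$ for $\sigma\in O(\mu)$. Fix $\gamma$ with $\omega(\gamma)<1/(24n^5)$. Then
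\begin{equation}\label{eq:close}
|W_\sigma(\mu)-W_\tau(\mu)|<\frac{\gamma}{2n^4}\qquad\text{for all }\sigma,\tau\in O(\mu).
\end{equation}

We have $\int_{I_k}\sin(n\pi x)\,dx=(-1)^{k-1}2/(n\pi)$. Therefore $H_\sigma=\sum_k\int_{I_k}h_{\sigma(k)}$ takes the same value for all alternating orders, and it is smaller by at least $4/(n\pi)>1/n$ for every other order.

Consider the path $\mu^{(s)}$, $0\leq s\leq1$, with densities
$$f_i(x)=1+\delta\,\frac in\,(2x-1)+s\gamma h_i(x).$$
The list $\mu^{(0)}$ is sorted, and $\mu^{(1)}\in\mathcal B_\gamma$. Since $\int_{I_k}(2x-1)\,dx=(2k-1-n)/n^2$, for $\tau\neq\id$ we have along this path
$$W_{\id}-W_\tau=\frac{\delta}{n^3}\sum_k(k-\tau(k))^2+s\gamma(H_{\id}-H_\tau)\geq\frac{2\delta}{n^3}=\frac{\gamma}{2n^4}.$$
By \eqref{eq:close}, $O(\mu^{(s)})$ never contains both $\id$ and another order. Lemmas~\ref{lem:sorted} and~\ref{lem:transport} give $O(\mu^{(1)})=\{\id\}$.

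Finally, on the convex set $\mathcal B_\gamma$, if $\sigma$ is alternating and $\tau$ is not, then
$$W_\sigma-W_\tau\geq\gamma/n-2\delta=\gamma/(2n).$$
By \eqref{eq:close}, Lemma~\ref{lem:transport} applies to $\Gamma=\mathcal B_\gamma$ and the set $\Sigma$ of alternating orders, starting from $\mu^{(1)}$.
\end{proof}

\subsection{The dictated division cannot be computed}

The last step uses an adversary who avoids finitely many bad answers at each query. This is a familiar method for exact division problems, see e.g.\ \cite{SN}.

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Fix $\gamma$ as in Proposition~\ref{prop:alt}. Consider the lists in $\mathcal B_\gamma$ where all odd players have the same distribution function $A$, and all even players the same distribution function $B$. Call $0=x_0<\cdots<x_n=1$ \emph{balanced} if $A(x_k)-A(x_{k-1})$ is the same for all odd $k$, and $B(x_k)-B(x_{k-1})$ is the same for all even $k$. On these lists the algorithm uses an alternating order. As it is aristotelian, it returns a balanced sequence.

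The adversary maintains a pair $(A,B)$ and a finite set $P$ containing no balanced sequence. The values of $A$ and $B$ at a point never change once it is in $P$. Initially $P=\{0,1\}$ and the densities are $1+\gamma h$ and $1$.

We claim that any point $z\notin P$ can be inserted in $P$ while a prescribed one of the two functions stays unchanged. Suppose this function is $A$; the other case is the same. Replace $B$ by $B+\theta\varphi$, where $\varphi$ is $C^1$, vanishes on $P$, and $\varphi(z)=1$. A balanced sequence in $P\cup\{z\}$ must contain $z$, and $z$ is an endpoint of exactly one of its even intervals. Since $n\geq4$, there is another even interval, whose endpoints are in $P$. The equality of their values forces $B(z)$ into a finite set determined by the values of $B$ on $P$. So all but finitely many $\theta$ are suitable. At the $j$-th insertion we take one with $\|\theta\varphi'\|\leq\delta2^{-j}$. The list then stays in $\mathcal B_\gamma$.

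To answer $eval_i(x,y)$, insert $x$ and $y$ if they are new, and use the current function of player $i$. To answer $cut_i(x,a)$, insert $x$, compute the answer $y$, and insert $y$ without changing the function of player $i$. Whether $y$ exists depends only on $a$ and the value at $x$. Every answer remains correct from then on.

If the algorithm never stops, the densities converge uniformly to a list in $\mathcal B_\gamma$ consistent with all the answers. The algorithm does not stop on this list, which is a contradiction. If it stops, insert its final cuts in $P$. We obtain a list consistent with all the answers on which the output is not balanced, again a contradiction.
\end{proof}

\subsection{An algorithm for three players}

We return to $\Omega$. We shall use the following observation, see \cite[Lemma 3.1]{JJSY}.

\smallskip
$(\star)$ \emph{If a connected division gives each player $i$ at least $t_i$, and one player strictly more, then another one gives each player $i$ strictly more than $t_i$.}
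\smallskip

Indeed, that player cedes a little to her neighbours, who cede a little to theirs, and so on.

A vector $t$ with positive entries is \emph{feasible} if some connected division gives each $i$ at least $t_i$. The vector $(1/n,\ldots,1/n)$ is feasible \cite{Steinhaus}. Fix a player $p$ and an order $\sigma$. Let the players $i$ before $p$ successively cut pieces worth exactly $t_i$, starting from $0$ and ending at a point $x_\sigma$. Let those after $p$ do the same leftwards from $1$, ending at $y_\sigma$. Put
$$M_p(\mu,t)=\max_\sigma\big(F_p(y_\sigma)-F_p(x_\sigma)\big).$$
This is a continuous function of $(\mu,t)$.

\begin{Lem}\label{lem:claim}
If $t$ is feasible, then $M_p(\mu,t)\geq t_p$. Let $t'$ be obtained by replacing $t_p$ with $M_p(\mu,t)$. A maximizing order gives a connected division with value vector $t'$, and $M_q(\mu,t')=t'_q$ for every player $q$.
\end{Lem}

\begin{proof}
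In a division of order $\sigma$ giving at least $t_i$ to each $i\neq p$, the piece of $p$ lies in $[x_\sigma,y_\sigma]$. So it is worth at most $M_p(\mu,t)$, and $M_p(\mu,t)\geq t_p>0$. A maximizing order therefore has $0\leq x_\sigma<y_\sigma\leq1$ and gives the required division. In particular $t'$ is feasible, so $M_q(\mu,t')\geq t'_q$. If this inequality were strict, $(\star)$ would give each $i$ more than $t'_i$. Then $p$ would receive more than $M_p(\mu,t)$, which is impossible.
\end{proof}

The algorithm rests on a fact that fails for four numbers: if three numbers are not all equal, then the smallest or the largest occurs only once.

\medskip
\noindent\texttt{StableThree}\\
\textsf{Input:} $[\mu_1,\mu_2,\mu_3]$.\\
\textsf{Output:} A connected division of $X$.
\begin{enumerate}
\item Sort the three marks $F_i^{-1}(1/3)$. Let $g_1$ be the distance from the smallest to the middle one, and $g_2$ the distance from the middle one to the largest. If $g_1>0$, let $p_1$ be the owner of the smallest mark. If $g_2>0$, let $p_2$ be the owner of the largest.
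\item Define $g_3,g_4,p_3,p_4$ in the same way from the marks $F_i^{-1}(2/3)$. Set $g=\max_jg_j$.
\item If $g=0$, cut at the two common marks, give one piece to each player, and stop.
\item Set $t:=(1/3,1/3,1/3)$. For $j$ from $1$ to $4$, if $g_j>0$, set
$$t_{p_j}:=t_{p_j}+\frac{g_j}{g}\big(M_{p_j}(\mu,t)-t_{p_j}\big).$$
\item Return the division given by Lemma~\ref{lem:claim} at the first $j$ with $g_j=g$.
\end{enumerate}

\begin{Prop}\label{prop:three}
\texttt{StableThree} is proportional, symmetric and stable.
\end{Prop}

\begin{proof}
By Lemma~\ref{lem:claim}, $t$ stays feasible and never decreases. After the first $j$ with $g_j=g$ it no longer changes. So the final $t$ is the value vector of the output, which is proportional. The computation of $t$ does not use the numbering of the players, so the algorithm is symmetric.

On the open set $\{g>0\}$ each update is continuous. Indeed, $p_j$ is locally constant where $g_j>0$, and the increment is at most $g_j/g$. Now suppose $g=0$ at $\mu$. A connected proportional division for $\mu$ must cut at the two common marks, so its value vector is $(1/3,1/3,1/3)$. By compactness, every limit point of $v(\mu')$ as $\mu'\to\mu$ is the value vector of such a division. Hence $v$ is continuous at $\mu$.
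\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The case $n=1$ is trivial. For $n=2$, cut at the midpoint $m$ of the two medians and give the left piece to a player with the smaller median. Then $v_i=\max(F_i(m),1-F_i(m))$, which is symmetric, continuous and at least $1/2$. Proposition~\ref{prop:three} covers $n=3$, and Theorem~\ref{thm:no} covers $n\geq4$.
\end{proof}

\subsection{Some remarks about the hypotheses}

Theorem~\ref{thm:no} fails if we drop equal treatment, finiteness or stability.

Without equal treatment, apply Lemma~\ref{lem:claim} with $t=(1/n,\ldots,1/n)$ and $p=1$. This is a stable proportional algorithm with connected pieces for every $n$.

Without finiteness, choose a connected division maximizing $\min_i\mu_i(X_i)$. The maximum is a continuous function of $\mu$, is independent of the numbering, and is at least $1/n$. By $(\star)$ every player receives exactly this value. This is the equitable rule studied in \cite{SS}. So divisions with the required properties exist, and the difficulty is to compute them.

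Without stability, start with all players in one group. Compute a connected proportional division between one representative of each group. Each representative cuts her interval into equal parts, one for each member of her group, and the members evaluate these parts. If they all agree with her, in every group, hand out the parts. Otherwise split the groups according to the answers and start again. There are at most $n$ rounds, and the result is aristotelian with $c=1/n^2$.

\section{A stable, symmetric and proportional algorithm}\label{sec:prop}

We first pay each player exactly her proportional share, in the order that uses the least cake. The best order may jump, but the values and the remaining interval move continuously. The remainder is then shared by smaller groups, which are determined by the gaps between the players' marks. A group becomes ambiguous only when its gap closes, and then its part of the remainder vanishes.

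\medskip
\noindent\texttt{Share}\\
\textsf{Inputs:} A set $S$ of $m\geq1$ players and an interval $[a,b]\subset X$.\\
\textsf{Output:} A division of $[a,b]$ among the players of $S$.
\begin{enumerate}
\item If $m=1$ or $a=b$, give $[a,b]$ to a member of $S$ and stop. Otherwise, for $i\in S$ and $0\leq k\leq m$, set $t_i=\mu_i([a,b])/m$ and $q_{i,k}=F_i^{-1}(F_i(a)+kt_i)$.
\item\label{st:pay} For an ordering of $S$, let the players successively cut pieces worth exactly $t_i$, starting from $a$. Let $y$ be the smallest final endpoint over all orderings. Hand out the pieces of an ordering attaining $y$.
\item For $1\leq k,r<m$, let $g_{k,r}$ be the distance between the $r$-th and $(r+1)$-th smallest of the marks $(q_{i,k})_{i\in S}$. If all these gaps are zero, stop.
\item Cut $[y,b]$ into consecutive intervals $J_{k,r}$, in the lexicographic order of $(k,r)$, with lengths proportional to $g_{k,r}$.
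\item Each positive gap $g_{k,r}$ separates $S$ into two groups. Let $S_{k,r}$ be the smaller one, or the left one if their sizes are equal. Call \texttt{Share}$(S_{k,r},J_{k,r})$.
\end{enumerate}

Up to endpoints, the only freedom lies in the choice of the orderings in Step~\ref{st:pay}. We call each of the finitely many possible results an \emph{outcome}. In its matrix we include all $n$ players, and those outside $S$ receive the empty set.

\begin{Prop}\label{prop:share}\leavevmode
\begin{enumerate}
\item[(a)] Every outcome divides all of $[a,b]$ and gives each $i\in S$ at least $\mu_i([a,b])/m$.
\item[(b)] All outcomes have the same value vector. Renumbering the players renumbers the outcomes.
\item[(c)] Suppose $(\mu^{(l)},a_l,b_l)\to(\mu,a,b)$, and choose an outcome for each $l$. Then a subsequence of their matrices converges to the matrix of an outcome for $(\mu,a,b)$.
\item[(d)] An outcome can be computed with $\bigO(m2^m)$ queries.
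\end{enumerate}
\end{Prop}

\begin{proof}
We use induction on $m$. The cases $m=1$ and $a=b$ are immediate.

(a) Consider the ordering in which $i_k$ has the smallest mark $q_{i,k}$ among the players not yet served. If the $k$-th piece ends at or before $q_{i_k,k}\leq q_{i_{k+1},k}$, then the next one ends at or before $q_{i_{k+1},k+1}$. Hence $y\leq b$. If all gaps vanish, every ordering cuts at the common marks, and $y=b$. Otherwise the recursive calls divide $[y,b]$.

(b) The values $t_i$, the point $y$, the intervals $J_{k,r}$ and the groups $S_{k,r}$ depend neither on the chosen ordering nor on the names of the players.

(c) Pass to a subsequence on which Step~\ref{st:pay} uses a fixed ordering. The cuts of every ordering are continuous. So this ordering is optimal in the limit, and its pieces converge. If all gaps vanish in the limit, then $y=b$ in the limit, and the value of the remainder tends to zero for every player. Otherwise the intervals $J_{k,r}$ converge. Those whose limiting gap is zero shrink to a point. For each of the others, $S_{k,r}$ is eventually constant and the induction hypothesis applies.

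(d) We use dynamic programming over subsets, as in \cite{JJSY}. Put $y(\emptyset)=a$ and
$$y(T)=\min_{i\in T}F_i^{-1}\big(F_i(y(T\setminus\{i\}))+t_i\big).$$
Since all these maps are increasing, $y=y(S)$. If $Q(m)$ is the worst-case number of queries for at most $m$ players, we get $Q(m)\leq\bigO(m2^m)+m^2Q(\lfloor m/2\rfloor)$. Thus $Q(m)=\bigO(m2^m)$.
\end{proof}

By (b) and (c), the value vector is continuous in $(\mu,a,b)$. Applying \texttt{Share} to all players and the whole cake proves Theorem~\ref{thm:prop}.

\section{A stable, symmetric and envy-free algorithm}\label{sec:ef}

We use the same idea a second time. Several local constructions pay the players the same prescribed values, and we select one that uses the least cake. They are designed so that no envy arises between players with different measures.

In this section a \emph{partition} may have arbitrary Borel pieces, while the pieces of a \emph{division} are finite unions of intervals. We use two classical theorems.

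\smallskip
\noindent\emph{Convexity} (Lyapunov, see \cite{DS}). Given finitely many finite non-atomic measures, the matrices of the partitions of a Borel set into $p$ pieces form a compact convex set.

\smallskip
So we may take convex combinations of partitions. In particular a set can be split \emph{evenly}, that is, into parts of equal value for each of the measures. By regularity, a partition of an interval can be approximated by a division, for finitely many measures at once.

\smallskip
\noindent\emph{Selection} (Michael \cite{Michael}). Let $K$ be a lower semicontinuous map from a metric space to the non-empty closed convex subsets of $\RR^n$. Every continuous selection of $K$ on a closed subset extends to a continuous selection on the whole space.

\subsection{Local constructions}

The \emph{classes} of $\mu$ are the maximal sets of players with equal measures. Let $L(\mu)\subset\RR^n$ be the space of vectors constant on each class. Let $K(\mu)\subset L(\mu)$ be the set of value vectors of envy-free partitions of $X$. It is non-empty, compact and convex.

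An envy-free partition is \emph{strict} if $\mu_i(X_i)>\mu_i(X_j)$ whenever $\mu_i\neq\mu_j$. For distinct measures these are the strongly envy-free partitions of \cite{Barbanel}. The value vectors of strict partitions form a convex set. Let $E(\mu)$ be its interior in $L(\mu)$.

\begin{Lem}\label{lem:strict}\leavevmode
\begin{enumerate}
\item[(a)] If $\mu$ has at least two classes, then $E(\mu)$ is dense in $K(\mu)$.
\item[(b)] The map $K$ is lower semicontinuous on $\Omega$.
\item[(c)] Let $t\in E(\nu)$. There is $\kappa\in(0,1)$ with the following property. Suppose $\mu$ has the same classes as $\nu$, $d(\mu,\nu)\leq\kappa$, $t'\in L(\nu)$, $\|t'-t\|\leq\kappa$ and $x\in[1-\kappa,1]$. Then $[0,x]$ has a partition with
$$\mu_i(X_i)=t'_i\ \text{ for all }i,\qquad\mu_i(X_j)\leq t'_i-\kappa\ \text{ whenever }\nu_i\neq\nu_j.$$
In particular, $t\in E(\mu)$ for such $\mu$.
\end{enumerate}
\end{Lem}

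\begin{proof}
We first build a strict partition, using the quadratic scoring rule. Take an interval $J$ and put $p_j=\mu_j(J)$, $a_j=2p_j-p_j^2$ and $b_j=-p_j^2$. Let $\bar a,\bar b$ be the means of the $a_j$ and of the $b_j$. For small $\theta>0$, convexity lets us give player $j$, for every measure, the fraction $1/n+\theta(a_j-\bar a)$ of $J$ and the fraction $1/n+\theta(b_j-\bar b)$ of its complement. Then
$$\mu_i(X_i)-\mu_i(X_j)=\theta(p_i-p_j)^2.$$
Averaging over finitely many intervals that distinguish all the classes gives a strict partition. Mixing a little of it into any envy-free partition shows that the strict value vectors are dense in $K(\mu)$.

(a) The vectors in $L(\mu)$ that are value vectors of arbitrary partitions form a convex set $V$. Splitting the whole cake evenly within one class, for each class in turn, gives points of $V$ which affinely span the hyperplane $\sum t_i=1$ of $L(\mu)$. With at least two classes, a strict partition has $\sum t_i>1$. So $V$ has non-empty interior in $L(\mu)$. A strict partition remains strict when mixed with a small fixed proportion of any partition whose value vector is in $V$. Thus $E(\mu)\neq\emptyset$. A non-empty interior of a convex set is dense in that set, and (a) follows.

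For (b) and (c) we \emph{adjust} a partition $Y$, strict for $\nu$, to a pair $(\mu,x)$ as follows. Approximate $Y$ by a fixed division and intersect its pieces with $[0,x]$. Then pool the pieces of each class of $\nu$, and split the pool among that class, evenly for all measures of $\mu$. Each player now values all pieces of her $\nu$-class equally. Before pooling, the matrix is continuous in $(\mu,x)$, and pooling averages its columns over the classes. Hence, if the approximation is good enough and $(\mu,x)$ is close enough to $(\nu,1)$, two things hold. The value vector is as close as we wish to that of $Y$. The differences $\mu_i(X_i)-\mu_i(X_j)$ with $\nu_i\neq\nu_j$ are bounded below by a positive constant.

(b) Given $t\in K(\nu)$, take a strict partition with value vector close to $t$, and adjust it to $(\mu,1)$. For all $\mu$ near $\nu$, the result is envy-free and has value vector close to $t$.

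(c) Take strict partitions whose value vectors are the vertices of a simplex of $L(\nu)$ with $t$ in its interior. Adjust them to $(\mu,x)$. Since $\mu$ has the same classes as $\nu$, the new value vectors lie in $L(\nu)$. For good approximations and small $\kappa$, their convex hull contains the ball of radius $\kappa$ around $t$ in $L(\nu)$, and all the above differences are at least $\kappa$. A convex combination gives the required partition. The last assertion is the case $x=1$.
\end{proof}

The next lemma pays prescribed values exactly, while a parameter $x$ controls how much cake is used. The endpoint $y$ may exceed $1$, in which case the division will not be handed out.

\begin{Lem}\label{lem:local}
Let $t\in E(\nu)$ and $\rho>0$. There are $\eta>0$ and a neighbourhood $\mathcal N$ of $(\nu,t)$ in $\Omega\times\RR^n$ with the following property. For $(\mu,t')\in\mathcal N$ and $x\in[1-\eta,1]$, a mediator who knows $t'$ and $x$ can find, with finitely many queries, a point $y\geq x$ and a division of $[0,y]$ with value vector $t'$, such that:
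\begin{enumerate}
\item[(i)] $y$ and the matrix of the division are continuous in $(\mu,t',x)$;
\item[(ii)] $y<1$ when $x=1-\eta$;
\item[(iii)] if $y\leq1$, then $\mu_i([y,1])<\rho$ for all $i$, and
$$\mu_i(X_j)+\mu_i([y,1])<t'_i\quad\text{whenever }\nu_i\neq\nu_j.$$
\end{enumerate}
\end{Lem}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:strict}(c). Choose $\eta\in(0,\kappa)$ with $\nu_i([1-\eta,1])<\min(\kappa,\rho)$ for all $i$. Choose $\zeta\in(0,\kappa/2)$ so small that, if players $1,\ldots,n$ with measures $\nu_i$ successively cut pieces worth $3\zeta$ starting from $1-\eta$, they stop before $1$. Let $C$ be the convex set of matrices $m$ with
$$m_{ii}=t_i-2\zeta,\qquad m_{ij}\leq t_i-2\zeta-\kappa\ \text{ whenever }\nu_i\neq\nu_j.$$
By Lemma~\ref{lem:strict}(c), for each $x\in[1-\eta,1]$ the interval $[0,x]$ has a partition whose matrix for $\nu$ lies in $C$.

We construct divisions $Y^x$ of $[0,x]$ whose endpoints move continuously with $x$, and whose matrices for $\nu$ are at distance less than $\zeta$ from $C$. Take $1-\eta=z_0<\cdots<z_p=1$ with $\nu_i([z_l,z_{l+1}])<\zeta/3$ for all $i,l$. Take divisions $Y^{z_l}$ whose matrices $m^l$ are within $\zeta/3$ of $C$.

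Fix $l$. There are sets $T_s$, $0\leq s\leq1$, growing from $\emptyset$ to $[0,z_l]$ and made of finitely many continuously moving intervals, such that
$$\big|\nu_i(T_s\cap Z)-s\,\nu_i([0,z_l]\cap Z)\big|<\zeta/6$$
for every $i$ and every piece $Z$ of $Y^{z_l}$ or $Y^{z_{l+1}}$. To obtain them, split $[0,z_l]$ into $R>12/\zeta$ parts, evenly for all the measures $\nu_i(\cdot\cap Z)$. Approximate this partition closely by a division, and fill its $r$-th part from left to right as $s$ runs through $[(r-1)/R,r/R]$.

For $x=(1-s)z_l+sz_{l+1}$, let $Y^x$ agree with $Y^{z_{l+1}}$ on $T_s\cup[z_l,x]$, and with $Y^{z_l}$ on the rest of $[0,x]$. Its matrix differs from $(1-s)m^l+sm^{l+1}$ by less than $\zeta/6+\zeta/6+\zeta/3$. So it is at distance less than $\zeta$ from $C$, as required.

The numbers $\mu_i(Y^x_j)$ are continuous in $(\mu,x)$. By compactness of $[1-\eta,1]$, for $(\mu,t')$ near $(\nu,t)$ and all $x$ we have $\mu_i([x,1])<\min(\kappa,\rho)$ and
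$$\mu_i(Y_i^x)<t'_i,\qquad\mu_i(Y_j^x)<t'_i-\kappa\ \text{ whenever }\nu_i\neq\nu_j.$$
Starting from $x$, let players $1,\ldots,n$ successively add to $Y^x_i$ an interval worth $t'_i-\mu_i(Y^x_i)$. Let $y$ be the last endpoint. The value vector is $t'$, and (i) holds. At $(\nu,t)$ each added value is less than $3\zeta$, so (ii) holds there, hence on a smaller neighbourhood. Finally, if $y\leq1$, then $\mu_i(X_j)+\mu_i([y,1])\leq\mu_i(Y^x_j)+\mu_i([x,1])$, which gives (iii).
\end{proof}

\subsection{Partitions of unity with finitely many queries}

A subset of $\Omega$ is \emph{invariant} if it is preserved by all the maps $\mu\mapsto\mu^\sigma$. We adapt a standard construction of locally finite partitions of unity.

\begin{Lem}\label{lem:unity}
Let $D\subset U$ be invariant subsets of $\Omega$, with $D$ closed in $U$. For each $\nu\in D$, let $N(\nu)$ be a neighbourhood of $\nu$ in $U$. There are an invariant set $U'\supset D$, closed in $U$, countably many points $\nu^{(a)}\in D$, and continuous functions $\lambda_a:U'\to[0,1]$ vanishing outside $N(\nu^{(a)})$, such that:
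\begin{enumerate}
\item[(i)] near each point of $U'$, all but finitely many of the functions $\mu\mapsto\lambda_a(\mu^\sigma)$ vanish identically;
\item[(ii)] $\max_{a,\sigma}\lambda_a(\mu^\sigma)=1$ on $U'$;
\item[(iii)] for $\mu\in U$, finitely many queries decide whether $\mu\in U'$ and, if so, give all the non-zero numbers $\lambda_a(\mu^\sigma)$ with their indices.
\end{enumerate}
\end{Lem}

\begin{proof}
For $\nu\in U\setminus D$, put $N(\nu)=U\setminus D$. Distribution functions are monotone and continuous. So for each $\nu\in U$ there are a finite set $P$ and $\varepsilon\in(0,1]$ such that
$$\varphi(\mu)=\max\Big(0,\ \varepsilon-\max_{i,\ x\in P}\big|\mu_i([0,x])-\nu_i([0,x])\big|\Big)$$
vanishes on $U\setminus N(\nu)$. Note that $\varphi(\nu)>0$. As $U$ is a separable metric space, there is a sequence $(\nu^{(a)},\varphi_a)_{a\geq1}$ of such pairs for which the sets $\{\varphi_a>0\}$ cover $U$. Put
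$$\Phi_a(\mu)=\sum_\sigma\varphi_a(\mu^\sigma),\qquad\psi_a=\max\Big(0,\ \varphi_a-a\sum_{b<a}\Phi_b\Big).$$
Given $\mu\in U$, compute $\Phi_1(\mu),\Phi_2(\mu),\ldots$ up to the first positive one, $\Phi_b(\mu)$. Then $\psi_b(\mu^\sigma)>0$ for some $\sigma$. For $a>\max(b,2/\Phi_b(\mu))$, the function $\psi_a$ vanishes on the invariant open set $\{\Phi_b>\Phi_b(\mu)/2\}$. So the family $\psi_a(\mu^\sigma)$ is locally finite, and finitely many queries determine it.

Let $U'$ be the set of $\mu\in U$ such that $\psi_a(\mu^\sigma)=0$ for all $\sigma$ and all $a$ with $\nu^{(a)}\notin D$. It is invariant, closed in $U$, and contains $D$. Keep only the indices with $\nu^{(a)}\in D$, and set $\lambda_a(\mu)=\psi_a(\mu)/\max_{b,\sigma}\psi_b(\mu^\sigma)$.
\end{proof}

\subsection{The envy-free algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ef}]
We prove the following claim by induction on $k$.

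\smallskip
$(H_k)$: \emph{There are a closed invariant set $Z_k\subset\Omega$, containing all lists with at most $k$ classes, and a continuous symmetric map $v:Z_k\to\RR^n$ with the following property. Finitely many queries decide whether $\mu\in Z_k$ and, if so, produce an envy-free division with value vector $v(\mu)$.}
\smallskip

The claim $(H_n)$ is the theorem. For $(H_1)$, let $Z_1$ consist of the lists where all players have the same marks $F_i^{-1}(r/n)$, $1\leq r<n$. We cut at these marks, and $v=(1/n,\ldots,1/n)$.

Let $k\geq2$ and assume $(H_{k-1})$. Put $U=\Omega\setminus Z_{k-1}$ and $\Delta(\mu)=d(\mu,Z_{k-1})$. Let $D$ be the set of lists in $U$ with at most $k$ classes. It is closed in $U$, and its members have exactly $k$ classes. Hence all lists in $D$ close enough to $\nu\in D$ have the same classes as $\nu$. Every neighbourhood $N(\nu)$ below is taken small enough for this to hold.

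By Lemma~\ref{lem:strict}(b) and Michael's theorem, $v$ extends to a continuous map $u$ on $\Omega$ with $u(\mu)\in K(\mu)$. Replacing $u(\mu)$ by the average over $\sigma$ of $u(\mu^\sigma)^{\sigma^{-1}}$, we may assume that $u$ is symmetric. The mediator will never have to compute $u(\mu)$ or $\Delta(\mu)$.

\smallskip
\emph{Step 1: the target values.} For $\nu\in D$, Lemma~\ref{lem:strict}(a) gives $e(\nu)\in E(\nu)$ with $\|e(\nu)-u(\nu)\|<\Delta(\nu)$. Choose $N(\nu)\subset U$ so that $\|e(\nu)-u(\mu)\|<\Delta(\mu)$ on $N(\nu)$, and $e(\nu)\in E(\mu)$ on $N(\nu)\cap D$. The second condition can be met by Lemma~\ref{lem:strict}(c). Apply Lemma~\ref{lem:unity}. For $\mu\in U'$, let $t(\mu)$ be the weighted mean of the vectors $e(\nu^{(a)})^{\sigma^{-1}}$ with weights $\lambda_a(\mu^\sigma)$. The map $t$ is continuous and symmetric, and finitely many queries compute it. By convexity,
$$\|t(\mu)-u(\mu)\|<\Delta(\mu)\ \text{ on }U',\qquad t(\mu)\in E(\mu)\ \text{ on }D.$$

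\smallskip
\emph{Step 2: the candidate divisions.} For each $\nu\in D$, apply Lemma~\ref{lem:local} to $t(\nu)$ with $\rho=\Delta(\nu)/2$. Choose a new neighbourhood $N(\nu)$ in $U'$ on which $(\mu,t(\mu))\in\mathcal N$ and $\Delta(\mu)>\rho$. Apply Lemma~\ref{lem:unity} to $D\subset U'$. We obtain a set $U''\supset D$, closed in $U$, and new points and functions, again written $\nu^{(a)}$ and $\lambda_a$. Let $\eta_a$ be the number attached to $\nu^{(a)}$ by Lemma~\ref{lem:local}.

Let $\mu\in U''$. Call $(a,\sigma)$ \emph{active} if $\lambda_a(\mu^\sigma)>0$. For each active pair, run the construction attached to $\nu^{(a)}$ on $(\mu^\sigma,t(\mu^\sigma))$ with
$$x=1-\eta_a\lambda_a(\mu^\sigma).$$
After restoring the numbering of the players, we get a division of an interval $[0,y_{a,\sigma}(\mu)]$ with value vector $t(\mu)$. Let $y(\mu)$ be the least of these endpoints. Some pair has weight $1$, so $y(\mu)<1$ by Lemma~\ref{lem:local}(ii).

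A \emph{candidate} consists of the division of a minimizing pair, together with an outcome of \texttt{Share} for all players on $[y(\mu),1]$. There are finitely many candidates, and finitely many queries compute them and their matrices. By Proposition~\ref{prop:share}(b), they all have the same value vector $w(\mu)$. Renumbering the players renumbers the candidates, so $w$ is symmetric. Lemma~\ref{lem:local}(iii) gives $\|w(\mu)-t(\mu)\|<\Delta(\mu)$, and hence
\begin{equation}\label{eq:near}
\|w(\mu)-u(\mu)\|<2\Delta(\mu).
\end{equation}

Suppose $\mu^{(l)}\to\mu$ in $U''$. Only finitely many pairs are active near $\mu$. A pair active at $\mu$ is eventually active at $\mu^{(l)}$, and its endpoint and matrix converge. A pair inactive at $\mu$ has weight tending to $0$, so its parameter $x$ tends to $1$. Its endpoint, when defined, is at least $x$, while $y(\mu)<1$. Such a pair is therefore not minimizing for large $l$. It follows that $y(\mu^{(l)})\to y(\mu)$, and that a pair which is minimizing for infinitely many $l$ is minimizing at $\mu$. With Proposition~\ref{prop:share}(c) we obtain:

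\smallskip
$(\sharp)$ \emph{Every sequence of candidates for the lists $\mu^{(l)}$ has a subsequence whose matrices converge to the matrix of a candidate for $\mu$.}
\smallskip

In particular $w$ is continuous on $U''$.

\smallskip
\emph{Step 3: the test.} Let $Z'$ be the set of $\mu\in U''$ that have an envy-free candidate. It is invariant, and by $(\sharp)$ it is closed in $U$.

We check that $D\subset Z'$. Take $\mu\in D$ and any candidate, with minimizing pair $(a,\sigma)$. If $\mu_i=\mu_j$, then $w_i(\mu)=w_j(\mu)$ by symmetry, so $i$ does not envy $j$. Suppose $\mu_i\neq\mu_j$. The lists $\mu^\sigma$ and $\nu^{(a)}$ have the same classes. So by Lemma~\ref{lem:local}(iii), player $i$ would not envy $j$ even if $j$ received all of $[y(\mu),1]$.

Set $Z_k=Z_{k-1}\cup Z'$ and extend $v$ by $w$ on $Z'$. The set $Z_k$ is closed and invariant, and it contains all lists with at most $k$ classes. The extended map is continuous at points of $Z'$, because $U$ is open. It is continuous at points of $Z_{k-1}$ by \eqref{eq:near}, because there $v=u$ and $\Delta=0$.

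The mediator first runs the procedure of $(H_{k-1})$. If $\mu\notin Z_{k-1}$, she tests membership in $U'$ and then in $U''$. If both tests succeed, she computes the candidates and returns the first envy-free one, if there is one. In all remaining cases $\mu\notin Z_k$. This proves $(H_k)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For hungry players, symmetric proportional and symmetric envy-free algorithms can be made stable. With connected pieces, stable symmetric proportional algorithms exist up to three players. From four players on, even equal treatment of equals with an arbitrarily small positive guarantee is incompatible with stability.

Several questions remain. The algorithm \texttt{Share} uses exponentially many queries, whereas \texttt{SymProp} uses $\bigO(n^3)$. Does stability really have a superpolynomial cost? Is there a stable envy-free algorithm whose number of queries is bounded in terms of $n$? Theorem~\ref{thm:no} shows that $n-1$ cuts are not enough when $n\geq4$. How many cuts are needed? Finally, our constructions use the continuity of $F_i^{-1}$. We do not know whether their conclusions hold when a player may give value zero to an interval.

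\begin{thebibliography}{99}

\bibitem{AS} E.~Aigner-Horev and E.~Segal-Halevi, \emph{Envy-free matchings in bipartite graphs and their applications to fair division}, arXiv:1901.09527.

\bibitem{Aziz} H.~Aziz, \emph{A deterministic polynomial-query protocol for envy-free cake cutting}, arXiv:2611.30002.

\bibitem{AM} H.~Aziz and S.~Mackenzie, \emph{A discrete and bounded envy-free cake cutting protocol for any number of agents}, FOCS 2016.

\bibitem{Barbanel} J.~Barbanel, \emph{The geometry of efficient fair division}, Cambridge University Press, 2005.

\bibitem{BR} S.~Barman and N.~Rathi, \emph{Fair cake division under monotone likelihood ratios}, arXiv:2006.00481.

\bibitem{BT} S.~Brams and A.~Taylor, \emph{An envy-free cake division protocol}, Amer. Math. Monthly 102 (1995).

\bibitem{CP} K.~Cechl\'arov\'a and E.~Pill\'arov\'a, \emph{On the computability of equitable divisions}, Discrete Optim. 9 (2012).

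\bibitem{Cheze} G.~Ch\`eze, \emph{Don't cry to be the first! Symmetric fair division algorithms exist}, arXiv:1804.03833.

\bibitem{Chi} G.~Chichilnisky, \emph{Social choice and the topology of spaces of preferences}, Adv. Math. 37 (1980).

\bibitem{DS} L.~Dubins and E.~Spanier, \emph{How to cut a cake fairly}, Amer. Math. Monthly 68 (1961).

\bibitem{JJSY} Z.~Jank\'o, A.~Jo\'o, E.~Segal-Halevi and S.~M.~Yuen, \emph{On connected strongly-proportional cake-cutting}, arXiv:2312.15326.

\bibitem{MO} Y.~Manabe and T.~Okamoto, \emph{Meta-envy-free cake-cutting protocols}, MFCS 2010.

\bibitem{Michael} E.~Michael, \emph{Continuous selections I}, Ann. of Math. 63 (1956).

\bibitem{PW} A.~Procaccia and J.~Wang, \emph{A lower bound for equitable cake cutting}, EC 2017.

\bibitem{RW} J.~Robertson and W.~Webb, \emph{Cake-cutting algorithms: be fair if you can}, A~K~Peters, 1998.

\bibitem{SN} E.~Segal-Halevi and S.~Nitzan, \emph{Envy-free cake-cutting among families}, arXiv:1607.01517.

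\bibitem{SS} E.~Segal-Halevi and B.~Sziklai, \emph{Resource-monotonicity and population-monotonicity in connected cake-cutting}, arXiv:1703.08928.

\bibitem{Steinhaus} H.~Steinhaus, \emph{The problem of fair division}, Econometrica 16 (1948).

\bibitem{Stromquist} W.~Stromquist, \emph{Envy-free cake divisions cannot be found by finite protocols}, Electron. J. Combin. 15 (2008), R11.

\bibitem{WS} G.~Woeginger and J.~Sgall, \emph{On the complexity of cake cutting}, Discrete Optim. 4 (2007).

\end{thebibliography}

\end{document}
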